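\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\Law}{\mathcal L}
\newcommand{\bN}{\mathbf N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\Cs}{\widehat{\mathcal C}_{\mathrm{star}}}
\newcommand{\Ct}{\widehat{\mathcal C}_{\mathrm{twin}}}

\title{Detection and Recovery of Core--Periphery Structure\\ in Random Geometric Graphs at Every Density}
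\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the core--periphery random geometric graph, each of $n$ uniform points of $[0,1]^m$ belongs to the core with probability $p_n$, and two points are joined when their distance is below a multiple of $r_n$ that depends on their types. Yuan showed that the core can be detected if and only if $np_n\to\infty$, provided that the degree scale $\lambda_n=nr_n^m$ stays away from zero. We find the threshold without this proviso. The total variation distance to the density-matched homogeneous graph tends to one if and only if
\[
np_n^2(\lambda_n\wedge1)^2+np_n(\lambda_n\wedge1)^{\kappa-1}\to\infty,
\]
and it tends to zero if and only if this quantity does. Here $\kappa$ is the order of the smallest graph that can be drawn with one core vertex but not without one, and $\kappa=m+3$ for $m\le3$. The boundary thus has two branches, and in dimensions two and three the induced-star test attains neither of them at vanishing degree. We also compute the limiting distance in the critical window when the degree vanishes and, for $m\ge2$, when it diverges. For exact recovery we show that the threshold is $\lambda_n\asymp\log(np_n)$ in every dimension $m\ge2$, with no condition on the ratio of the radii or on the growth rate of the core.
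\end{abstract}

\noindent\emph{MSC:} 05C80, 60D05, 62G10.\\
\emph{Keywords:} random geometric graph, core--periphery structure, detection threshold, unit ball graph, Stein--Chen method.

\section{Introduction}\label{sec:intro}

A network has core--periphery (CP) structure if a minority of its vertices is well connected to everything, while the other vertices are only loosely connected among themselves \cite{BE00}. Statistical work on this structure has mostly used models whose edges are independent given the vertex types \cite{ZMN15,YSM25}. Spatial networks are better described by random geometric graphs (RGGs) \cite{Gil61,Penrose03}, whose edges are functions of latent positions.

Yuan \cite{Yuan} recently combined the two in the core--periphery random geometric graph (CP-RGG). The vertices are uniform in $[0,1]^m$, each lies in the core with probability $p_n$, and a pair containing two, one or no core vertices has connection radius $r_np_{11}$, $r_np_{10}$ or $r_np_{00}$. The expected degree is of order $\lambda_n=nr_n^m$. The main theorem of \cite{Yuan} compares this graph with a homogeneous RGG of the same edge density. Assuming $\liminf\lambda_n>0$ and $np_n\ge1$, it shows that the total variation distance tends to one if $np_n\to\infty$, and is at most $1-e^{-C_*np_n}$ for a constant $C_*>2$. The test looks for an induced star with more leaves than a homogeneous RGG permits. A test of this kind was used earlier by Bet, Bogerd, Castro and van der Hofstad \cite{BBCH20} to detect botnets. For $\lambda_n\to0$, a sufficient condition for the star test to succeed is contained in \cite[Lemma~7]{Yuan}, with no matching lower bound.

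We solve the detection problem at all densities (Theorem~\ref{thm:main}; Table~\ref{tab:detect}). The answer is governed by
\begin{equation}\label{eq:Psi}
\Psi_n=np_n^2(\lambda_n\wedge1)^2+np_n(\lambda_n\wedge1)^{\kappa-1},
\end{equation}
where $\kappa$ is a geometric constant (Definition~\ref{def:witness}), equal to $4$, $5$ and $6$ in dimensions $1$, $2$ and $3$. If $\lambda_n$ stays away from zero, then $\Psi_n$ is of order $np_n$ and we get back the threshold of \cite{Yuan}. Otherwise the two terms describe different sources of evidence. The first measures a small bias in the numbers of components with three vertices. The second counts components that cannot occur at all under the null. The cheapest such components are in general not stars. In the plane, $K_{2,3}$ appears once $np_n\lambda_n^4\to\infty$, while the forbidden star needs $np_n\lambda_n^6\to\infty$. In three dimensions the exponents are $5$ and $13$. We also find the limit of the total variation distance in the critical window, and show that for $m\ge2$ and $r_n\to0$ the best asymptotic value of $C_*$ is $1$ (Theorem~\ref{thm:limit}).

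For exact recovery of the core, \cite{Yuan} obtains the order of the threshold in two cases: when the core avoids the boundary of the cube ($np_nr_n\to0$), and when it has polynomial size and $p_{10}>2p_{00}$. We show that for $m\ge2$ the order is $\log(np_n)$ without any of these conditions, whereas for $m=1$ some such condition is necessary. We also remove the condition $p_{11}=p_{10}$ from the sharp one-dimensional threshold of \cite{Yuan} (Theorems~\ref{thm:recovery} and~\ref{thm:converse}; Table~\ref{tab:recover}).

\begin{table}[t]
\centering\small
\caption{Detection. The quantities $T$, $a_n$ and $b_n$ are defined in Section~\ref{sec:detection}.}\label{tab:detect}
\begin{tabular}{@{}ll@{}}
\toprule
Regime & $\TV(H_0,H_1)$\\
\midrule
$\Psi_n\to\infty$ & $1-o(1)$\\
$\Psi_n\asymp1$ & bounded away from $0$ and $1$\\
$\Psi_n\to0$ & $o(1)$\\
\midrule
$\lambda_n\to0$, $p_n\to0$ & $T(a_n,b_n)+o(1)$\\
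$\lambda_n\to\infty$, $r_n\to0$, $m\ge2$ & $1-e^{-np_n}+o(1)$\\
\bottomrule
\end{tabular}

\medskip
\caption{Exact recovery when $np_n\to\infty$.}\label{tab:recover}
\begin{tabular}{@{}ll@{}}
\toprule
Regime & Threshold\\
\midrule
$m\ge2$, or $p_{10}>2p_{00}$ & $\lambda_n\asymp\log(np_n)$\\
$m=1$, $p_n\to0$, $np_nr_n\to0$ & $\lambda_n\sim\log(np_n)/(2(p_{10}-p_{00}))$\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is the lower bound for detection when $\lambda_n\to0$. There may be polynomially many core vertices with neighbours, so one cannot condition on their absence as in \cite{Yuan}. We show instead that the counts of small components are close in total variation to independent Poisson variables, which are moreover independent of all larger components, however large their means are. Limit theorems for component counts go back to \cite[Chapter~3]{Penrose03}, and Penrose and Yang \cite{PY22} prove Poisson approximations for the number of components of a given order. We need the joint statement, and we prove it with the size-bias form of the Stein--Chen method \cite{BHJ92}. Our problem differs from testing a high-dimensional RGG against an Erd\H os--R\'enyi graph \cite{BDER16,DMSWX26}, since the dimension is fixed and both hypotheses are geometric.

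Section~\ref{sec:model} sets up the problem, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them.

\section{Models and hypotheses}\label{sec:model}

The models, hypotheses and recovery criterion are those of \cite{Yuan}.

\subsection{Notation}

The dimension $m\ge1$ and the numbers $1>p_{11}\ge p_{10}>p_{00}>0$ are fixed, and $p_{01}=p_{10}$. The letters $c$ and $C$ denote positive constants that depend only on these and may change from line to line. We write $x_n\asymp y_n$ if $x_n/y_n$ is eventually bounded away from $0$ and $\infty$. The open Euclidean ball is $B(x,\rho)$, the unit ball has volume $V_m$, and $\alpha_{ab}=V_mp_{ab}^m$. Let $s_m$ be the maximal size of a set of unit vectors in $\R^m$ with all angles strictly greater than $\pi/3$; thus $s_1=2$, $s_2=5$ and $s_3=12$. The law of a random variable is $\Law(\cdot)$, the Poisson law with mean $\mu$ is $\Po(\mu)$, and $\Phi$ is the standard normal distribution function.

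\subsection{The two graph models}

Let $X_1,\dots,X_n$ be uniform on $[0,1]^m$ and let $Z_1,\dots,Z_n$ be Bernoulli$(p_n)$, all independent. The \emph{core} is $\cC=\{i:Z_i=1\}$, and the other vertices are \emph{peripheral}.

\begin{definition}[Homogeneous RGG and CP-RGG]
The homogeneous graph $\mathcal G(\rho)$ joins distinct $i,j\in\{1,\dots,n\}$ when $\|X_i-X_j\|<\rho$. For $r_n\in(0,1)$, the CP-RGG joins them when $\|X_i-X_j\|<r_np_{Z_iZ_j}$. We put $\lambda_n=nr_n^m$.
\end{definition}

We need to know which finite graphs each model can produce. Let $H$ be a connected graph with $k$ vertices, and let $z\in\{0,1\}^k$ have $j$ ones. A \emph{drawing of $H$ with $j$ core vertices} is a tuple $(x_1,\dots,x_k)$ of points of $\R^m$ such that the pairs $\{i,l\}$ with $\|x_i-x_l\|<p_{z_iz_l}$ form a graph isomorphic to $H$. Let $v_j(H)$ be the Lebesgue measure in $\R^{m(k-1)}$ of the set of drawings with $x_1=0$, with $v_j(H)=1$ if $k=1$. This number is finite. By translation invariance it depends neither on the choice of $z$ nor on which point is pinned at the origin. A slight dilation of a drawing makes all its defining inequalities strict, so $v_j(H)>0$ as soon as one drawing exists.

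\begin{definition}[Witnesses]\label{def:witness}
A connected graph $H$ is a \emph{unit ball graph} if $v_0(H)>0$. It is a \emph{witness} if $v_0(H)=0$ and $v_1(H)>0$. The least number of vertices of a witness is denoted by $\kappa$.
\end{definition}

The number $\kappa$ depends only on $m$ and $p_{10}/p_{00}$. It is finite by Proposition~\ref{prop:kappa} below.

\subsection{Hypotheses}

Let $f(\rho)=\P(\|X_1-X_2\|<\rho)$, which is continuous and strictly increasing on $[0,1]$. Define $\gamma_n\in[r_np_{00},r_np_{11}]$ by
\begin{equation}\label{eq:match}
f(\gamma_n)=\E f(r_np_{Z_1Z_2}).
\end{equation}
We observe only the graph and test
\[
H_0:\ \text{the graph is }\mathcal G(\gamma_n)\qquad\text{against}\qquad H_1:\ \text{the graph is the CP-RGG}.
\]
By \eqref{eq:match}, the expected number of edges is the same under both. We write $\TV(H_0,H_1)$ for the total variation distance between the two laws. The smallest possible sum of the two error probabilities of a test is $1-\TV(H_0,H_1)$, and detection is called \emph{possible} if $\TV(H_0,H_1)\to1$.

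\subsection{Recovery of the core}

An estimator $\widehat\cC$ is a set of vertices computed from the graph and the model parameters. It achieves \emph{exact recovery} if $\P(\widehat\cC=\cC)\to1$ under $H_1$.

\section{Results}\label{sec:results}

Our only standing assumption is
\begin{equation}\label{eq:A}
r_np_{11}\le\tfrac14,\qquad 0<p_n\le\tfrac12 .
\end{equation}
In \cite{Yuan} it is accompanied by $\liminf\lambda_n>0$ and $np_n\ge1$.

\subsection{Detection of the core}\label{sec:detection}

\begin{theorem}[Detection threshold]\label{thm:main}
Assume \eqref{eq:A}, and let $\Psi_n$ be given by \eqref{eq:Psi}.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $\TV(H_0,H_1)\to1$ if and only if $\Psi_n\to\infty$.
\item $\TV(H_0,H_1)\to0$ if and only if $\Psi_n\to0$.
\end{enumerate}
\end{theorem}

The next proposition makes the threshold explicit in dimensions one to three.

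\begin{proposition}[Smallest witnesses]\label{prop:kappa}
Every connected graph with at most $m+2$ vertices is a unit ball graph, and $m+3\le\kappa\le s_m+2$. If $m\le3$, then $K_{m,3}$ is a witness for every value of $p_{10}/p_{00}>1$, so that $\kappa=m+3$.
\end{proposition}

\begin{corollary}[Phase diagram]
Let $p_n=n^{-t}$ and $\lambda_n=n^{-u}$ with $t>0$ and $u\ge0$. Detection is possible if and only if
\[
t+u<\tfrac12\qquad\text{or}\qquad t+(\kappa-1)u<1 .
\]
\end{corollary}

The theorem of \cite{Yuan} covers the line $u=0$ of this diagram. The two branches meet at $u=1/(2\kappa-4)$. Only core vertices can be centres of induced stars $K_{1,s_m+1}$ (Lemma~\ref{lem:star}), so the expected number of such stars is $O(np_n\lambda_n^{s_m+1})$. The star test therefore has vanishing power when $t+(s_m+1)u>1$. In every dimension this includes part of the region where detection is possible.

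We turn to the critical window. With $\xi$ standard normal and $a,b\ge0$, put
\begin{equation}\label{eq:T}
T(a,b)=1-\E\min\bigl\{1,e^{a\xi-a^2/2-b}\bigr\}.
\end{equation}
Then $T(0,b)=1-e^{-b}$, and $T(a,b)=\Phi(\frac ba+\frac a2)-e^{-b}\Phi(\frac ba-\frac a2)$ for $a>0$. Let
\[
\sigma^2=\frac16\sum_{H\in\{K_{1,2},K_3\}}\frac{\bigl[3v_1(H)-\bigl(4(p_{10}/p_{00})^m-1\bigr)v_0(H)\bigr]^2}{v_0(H)},
\qquad
\beta=\frac1{(\kappa-1)!}\sum_{H}v_1(H),
\]
where the last sum is over the witnesses with $\kappa$ vertices, up to isomorphism. Both constants are positive; for $\sigma$ this follows from Lemma~\ref{lem:means}(c). Finally, let
\[
a_n=\sigma p_n\lambda_n\sqrt n,\qquad b_n=\beta np_n\lambda_n^{\kappa-1}.
\]

\begin{theorem}[Limiting distance]\label{thm:limit}
Assume \eqref{eq:A}.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If $\lambda_n\to0$ and $p_n\to0$, then $\TV(H_0,H_1)=T(a_n,b_n)+o(1)$.
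\item If $m\ge2$ and $r_n\to0$, then $\TV(H_0,H_1)\le1-e^{-np_n}+o(1)$. If also $\lambda_n\to\infty$, then $\TV(H_0,H_1)=1-e^{-np_n}+o(1)$.
\end{enumerate}
\end{theorem}

When $\lambda_n\to0$, the proof gives an asymptotically optimal test: count the components with at most $\kappa$ vertices by isomorphism type, and apply the likelihood ratio test for independent Poisson variables. We have not evaluated $\kappa$ for $m\ge4$. Nor do we identify the limit of the distance when $\lambda_n$ and $np_n$ both converge to positive constants.

\subsection{Recovery of the core}

Let $\Cs$ be the set of centres of induced stars $K_{1,s_m+1}$, the estimator of \cite{Yuan}. It may miss core vertices near the boundary. Degrees do not repair this in general \cite[Proposition~1]{Yuan}, so we compare neighbourhoods instead.

Let $c_0$ be the constant of Lemma~\ref{lem:balls}. The \emph{twin graph} joins $i$ and $j$ if at most $c_0\lambda_n/8$ other vertices are adjacent to exactly one of them. Let $\Ct$ be the complement of the largest component of the twin graph that is disjoint from $\Cs$ (with an arbitrary choice if there is none or there is a tie). Classifying pairs by shared neighbours and then taking components is an idea used for the geometric block model in \cite{GMPS23}.

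\begin{theorem}[Recovery of the core]\label{thm:recovery}
Assume \eqref{eq:A} and $np_n\to\infty$, and suppose that $m\ge2$ or $p_{10}>2p_{00}$. There are constants $L_0$ and $L$ such that, if $\lambda_n\ge L\log(np_n)$, exact recovery is achieved by the estimator that equals $\Cs$ when $\lambda_n<L_0\log n$ and $\Ct$ otherwise.
\end{theorem}

This estimator runs in polynomial time. Neither $p_n$ nor $r_n$ has to tend to zero.

\subsection{Sharpness of the recovery conditions}

Put $\zeta_n=(1-p_n)(\alpha_{10}-\alpha_{00})+p_n(\alpha_{11}-\alpha_{10})$.

\begin{theorem}[Converse]\label{thm:converse}
Assume \eqref{eq:A}, and let $\widehat\cC$ be any estimator.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If $np_n\to\infty$ and $\zeta_n\lambda_n\le(1-\varepsilon)\log(np_n)$ for a fixed $\varepsilon\in(0,1)$, then $\P(\widehat\cC=\cC)\to0$.
\item If $m=1$, $p_{10}<2p_{00}$ and $p_{11}+p_{00}=2p_{10}$, then $\P(\widehat\cC=\cC)\le e^{-(2p_{00}-p_{10})np_nr_n}$.
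\end{enumerate}
\end{theorem}

Part (i) sharpens \cite[Theorem~3(i)]{Yuan}, which has the larger constant $\alpha_{11}-\alpha_{00}$ in place of $\zeta_n$. Part (ii) shows that the geometric hypothesis of Theorem~\ref{thm:recovery} cannot simply be dropped: on the line, exact recovery can fail however large the degree is.

\begin{corollary}[Recovery thresholds]
Assume \eqref{eq:A} and $np_n\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item If $m\ge2$ or $p_{10}>2p_{00}$, there are constants $L>L'>0$ such that exact recovery is possible for $\lambda_n\ge L\log(np_n)$ and impossible for $\lambda_n\le L'\log(np_n)$.
\item Let $m=1$, $p_n\to0$, $np_nr_n\to0$ and $\varepsilon\in(0,1)$. For every $p_{11}\ge p_{10}$, exact recovery is possible if $2(p_{10}-p_{00})\lambda_n\ge(1+\varepsilon)\log(np_n)$ and impossible if $2(p_{10}-p_{00})\lambda_n\le(1-\varepsilon)\log(np_n)$.
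\end{enumerate}
\end{corollary}

The possibility statement in (b) is \cite[Theorem~4(i)]{Yuan}. The rest is immediate from Theorems~\ref{thm:recovery} and~\ref{thm:converse}(i).

\section{Proofs}\label{sec:proofs}

\paragraph{Proof strategy.}
When $\lambda_n$ stays away from zero, the threshold follows from the arguments of \cite{Yuan}, recalled in Lemmas~\ref{lem:gamma} and~\ref{lem:star}. When $\lambda_n\to0$, we reduce the graph to its component counts. The counts of components with at most $\kappa$ vertices decouple from the rest and become independent Poisson variables (Lemmas~\ref{lem:remove} and~\ref{lem:poisson}). If $\Psi_n$ is bounded, the larger components can be coupled to agree under the two hypotheses (Lemma~\ref{lem:coupling}). What remains is a comparison of two finite Poisson vectors, whose means are computed in Lemma~\ref{lem:means}. Recovery rests on the fact that a truncated ball still reveals its radius (Lemma~\ref{lem:balls}).

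We drop the index $n$ from $p_n$, $r_n$, $\lambda_n$ and $\gamma_n$, and write $\gamma=(1+\delta)rp_{00}$, $s=s_m$ and $J=[\frac14,\frac34]^m$. Let $G^0$ and $G^1$ be the graphs of the two hypotheses, built from the same $(X,Z)$. All connection radii are less than $r$. We use three standard facts.

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item (Efron--Stein; \cite[Section~3.1]{BLM13}.) If $F$ is a function of independent variables and $F_i$ is any function of all of them but the $i$th, then $\Var F\le\sum_i\E(F-F_i)^2$.
\item (Stein--Chen; \cite[Lemma~1.1.1]{BHJ92}.) For $\mu>0$ and $B\subseteq\{0,1,\dots\}$ there is a function $g$ with $\sup|g|\le2\mu^{-1/2}$ and $\mu g(w+1)-wg(w)=\mathbf 1_B(w)-\Po(\mu)(B)$ for all $w\ge0$.
\item (Hellinger bounds; \cite[Section~2.4]{Tsy09}.) Let $\Pi_0$ and $\Pi_1$ be finite products of Poisson laws with means $\mu^0_j$ and $\mu^1_j$, and put $d^2=\sum_j\bigl((\mu_j^1)^{1/2}-(\mu_j^0)^{1/2}\bigr)^2$. Their Hellinger affinity is $e^{-d^2/2}$, and hence
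$1-e^{-d^2/2}\le\TV(\Pi_0,\Pi_1)\le(1-e^{-d^2})^{1/2}$.
\end{enumerate}

\subsection{Lemmas}

The first two lemmas are essentially from \cite{Yuan}. We include short proofs because our assumptions are weaker.

\begin{lemma}[Matched radius]\label{lem:gamma}
We have $0\le\delta\le Cp$ and $\alpha_{00}(1+\delta)^m=\E\alpha_{Z_1Z_2}+O(pr)$. Moreover, $\TV(H_0,H_1)\le1-e^{-Cnp}$.
\end{lemma}

\begin{proof}
The density $\prod_l(1-|w_l|)_+$ of $X_1-X_2$ lies between $(1-rp_{11})^m\ge(3/4)^m$ and $1$ on $B(0,rp_{11})$. Subtracting $f(rp_{00})$ from both sides of \eqref{eq:match} therefore gives
\[
\alpha_{00}\bigl((1+\delta)^m-1\bigr)=(1+O(r))\bigl(\E\alpha_{Z_1Z_2}-\alpha_{00}\bigr).
\]
The last bracket lies in $[0,2p\alpha_{11}]$, which proves the first two claims. Given that $\cC=\emptyset$ and that all points lie in $[0,(1+\delta)^{-1}]^m$, the graph $G^1$ has the law of $\mathcal G(\gamma)$, by scaling. This event has probability $(1-p)^n(1+\delta)^{-mn}\ge e^{-Cnp}$.
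\end{proof}

\begin{lemma}[Stars]\label{lem:star}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item Under $H_0$, $\Cs=\emptyset$. Under $H_1$, $\Cs\subseteq\cC$.
\item Under $H_1$, $\P(\Cs\ne\cC)\le np\bigl(2mr+(s+1)e^{-c\lambda}\bigr)$.
\item Under $H_1$, $\P(\Cs\ne\emptyset)\ge(1-e^{-cnp})(1-e^{-c\lambda})^{s+1}$ for $n\ge s+2$.
\item Under $H_1$, if $\liminf\lambda>0$ and $np\to\infty$, then $\P(\Cs\ne\emptyset)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the graph be homogeneous or let $i$ be peripheral, and let $j,l$ be non-adjacent neighbours of $i$. The radius of $\{j,l\}$ is at least those of $\{i,j\}$ and $\{i,l\}$. So $X_jX_l$ is the strictly longest side of the triangle $X_iX_jX_l$, and the angle at $X_i$ exceeds $\pi/3$. Thus $i$ has at most $s$ pairwise non-adjacent neighbours.

For the other parts, take unit vectors $e_1,\dots,e_s$ with angles greater than $\pi/3$, put $e_0=0$, and fix $R\in(p_{00},p_{10})$. For a small constant $w>0$, the balls $B_l(x)=B(x+rRe_l,rw)$, $0\le l\le s$, lie in $B(x,rp_{10})$ and are more than $rp_{00}$ apart. A core vertex at $x$ is in $\Cs$ if each $B_l(x)$ contains a peripheral vertex. If $x$ is at distance at least $rp_{10}$ from the boundary, in particular if $x\in J$, then any other given vertex is peripheral and in $B_l(x)$ with probability at least $cr^m$. A union bound gives (b).

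(c) Split the vertices into $s+2$ groups of nearly equal size. The first contains a core vertex in $J$ with probability at least $1-e^{-cnp}$. Given the first such vertex, assign its $s+1$ balls to the other groups. Independently, each group puts a peripheral vertex in its ball with probability at least $1-e^{-c\lambda}$.

(d) By (c) and a passage to subsequences we may assume $\lambda\asymp1$. Let $S$ count the tuples $(i,j_0,\dots,j_s)$ in which $i$ is a core vertex in $J$ and each $j_l$ is a peripheral vertex in $B_l(X_i)$. Then $\E S\asymp np$. Disjoint tuples are independent. If two intersecting tuples both occur, they span a connected subgraph with at most $2s+3$ vertices that contains a core vertex, and the expected number of these is $O(np)$. Hence $\Var S=O(np)$, and Chebyshev's inequality applies.
\end{proof}

\begin{lemma}[A small change of radius]\label{lem:radius}
If $m\ge2$, $r\to0$ and $n\delta\le M$ for a constant $M$, then $\TV(\mathcal G(rp_{00}),\mathcal G(\gamma))\to0$.
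\end{lemma}

Scaling alone only keeps this distance away from one. To make it vanish, we squeeze a thin layer along the boundary and leave all other points where they are.

\begin{proof}
Realise $\mathcal G(rp_{00})$ as the graph with radius $\gamma$ on independent uniform points $Y_i$ of $[0,1+\delta]^m$. Fix $W>M$ and put $w=W/n$. Let $\varphi$ be the identity on $[0,1-w]$ and map $[1-w,1+\delta]$ affinely onto $[1-w,1]$. Apply $\varphi$ to every coordinate of every point.

Each new coordinate has a density on $[0,1]$ that differs from $1$ by at most $\delta$ on $[0,1-w]$ and by at most $\delta/w$ on $[1-w,1]$. Its $\chi^2$-divergence from the uniform law, and hence its relative entropy, is at most $2\delta^2/w$. By Pinsker's inequality, the graph with radius $\gamma$ on the new points is within $(mn\delta^2/w)^{1/2}\le M(m/W)^{1/2}$ of $\mathcal G(\gamma)$ in total variation.

A point is moved with probability at most $2mw$, and by at most $\sqrt m\,\delta$. A pair can change its adjacency only if one of its points is moved and its length is within $2\sqrt m\,\delta$ of $\gamma$. The expected number of such pairs is at most
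\[
Cn^2w\delta(r+\delta)^{m-1}\le CWM(r+\delta)^{m-1}\to0 .
\]
Now let $W\to\infty$.
\end{proof}

\emph{In Lemmas~\ref{lem:remove}--\ref{lem:means} we assume that $\lambda\to0$ and that $n$ is large.} For a connected graph $H$ with $k$ vertices, put
\[
\bar v^0(H)=(1+\delta)^{m(k-1)}v_0(H),\qquad
\bar v^1(H)=\sum_{j=0}^k\binom kjp^j(1-p)^{k-j}v_j(H).
\]
A copy of $H$ lies within distance $kr$ of each of its vertices. So, for $h\in\{0,1\}$ and $i\le k$, a change of variables gives
\begin{equation}\label{eq:local}
\P\bigl(\{1,\dots,k\}\text{ induces a copy of $H$ in }G^h\mid X_i=x\bigr)\le r^{m(k-1)}\bar v^h(H),
\end{equation}
with equality for $x\in[kr,1-kr]^m$.

Let $N_H$ be the number of components isomorphic to $H$, and let $\mu_H^h=\E N_H(G^h)$. The \emph{census} $\bN$ of a graph is the vector of the $N_H$ over all connected $H$ with at least two vertices. For the next two lemmas, fix $h$. Let $G_l$ be the subgraph of $G^h$ induced on $\{1,\dots,l\}$, and let $\bN_l$ be its census. Let $E_H^l$ be the event that the last $k$ vertices of $G_l$ form a component of $G_l$ isomorphic to $H$. By exchangeability, for bounded $\phi$,
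\begin{equation}\label{eq:bias}
\E\bigl[N_H(G_l)\,\phi(\bN_l)\bigr]=\E N_H(G_l)\cdot\E\bigl[\phi(\bN_{l-k}+\mathbf e_H)\mid E_H^l\bigr].
\end{equation}
Here $\mathbf e_H$ is the unit vector of the coordinate $H$, and $\mathbf e_H=0$ if $k=1$.

\begin{lemma}[Removing vertices]\label{lem:remove}
Let $n/2\le l\le n$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item If $H$ is connected, has $1\le k\le\kappa$ vertices and $\bar v^h(H)>0$, then
\[
\TV\bigl(\Law(\bN_{l-k}\mid E_H^l),\Law(\bN_{l-k})\bigr)\le C\lambda/\sqrt n .
\]
\item $\TV\bigl(\Law(\bN_l),\Law(\bN_{l-1})\bigr)\le C\sqrt{\lambda/n}$.
\end{enumerate}
\end{lemma}

The obvious couplings bound both distances only by $C\lambda$. The improvement is what allows Poisson means as large as $n\lambda$ in Lemma~\ref{lem:poisson}.

\begin{proof}
(a) Let $\omega=(X_i,Z_i)_{i\le l-k}$, and let $F$ be the event that the last $k$ vertices of $G_l$ induce a copy of $H$. Put $U(\omega)=\P(E_H^l\mid F,\omega)$. Since $F$ is independent of $\omega$, the law of $\omega$ given $E_H^l$ has density $U/\E U$ with respect to its unconditional law. A union bound gives $\E U\ge1-kV_m\lambda\ge\frac12$.

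By \eqref{eq:local} and its equality case, given $F$ each of the last $k$ positions has density at most $(1-2kr)^{-m}\le2$. Changing one entry of $\omega$ can affect $E_H^l$ only if one of these $k$ positions is within $r$ of the old or the new point. Hence $U$ changes by at most $4kV_mr^m$, and (F1) gives $\Var U\le Cnr^{2m}=C\lambda^2/n$. As $\bN_{l-k}$ is a function of $\omega$, the distance in (a) is at most $\frac12\E|U/\E U-1|\le C\lambda/\sqrt n$.

(b) Let $I$ be the number of isolated vertices of $G_l$. Then $\E I\ge l(1-V_m\lambda)\ge n/4$. Deleting vertex $i$ changes the number of non-isolated vertices by at most $2\deg(i)$. Since $\deg(i)$ is stochastically dominated by a Binomial$(n,V_mr^m)$ variable, $\E\deg(i)^2\le C\lambda$. By (F1), $\Var I=\Var(l-I)\le Cn\lambda$. Now \eqref{eq:bias} with $H=K_1$ yields
\[
\TV\bigl(\Law(\bN_l),\Law(\bN_{l-1}\mid E^l_{K_1})\bigr)\le\tfrac12\E\bigl|I/\E I-1\bigr|\le C\sqrt{\lambda/n}.
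\]
Combine this with (a) for $H=K_1$.
\end{proof}

Let $\cH$ be the finite set of connected graphs with at least $2$ and at most $\kappa$ vertices, up to isomorphism. Split the census as $\bN=(\bN',\bN'')$, where $\bN'=(N_H)_{H\in\cH}$, and put $\Pi_h=\bigotimes_{H\in\cH}\Po(\mu_H^h)$.

\begin{lemma}[Poisson decoupling]\label{lem:poisson}
$\TV\bigl(\Law(\bN(G^h)),\ \Pi_h\otimes\Law(\bN''(G^h))\bigr)\le C\lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: one coordinate.} Fix $H\in\cH$ with $k$ vertices and put $\mu=\mu_H^h$. By \eqref{eq:local}, $\mu\le Cn\lambda$. Write $\bN_n=(W,Y)$, where $W=N_H$ and $Y$ lists all the other coordinates. We claim that
\begin{equation}\label{eq:one}
\TV\bigl(\Law(W,Y),\Po(\mu)\otimes\Law(Y)\bigr)\le C\lambda .
\end{equation}
This is trivial if $\mu=0$. Otherwise let $B$ be a set of pairs $(w,y)$. For each $y$, let $g(\cdot,y)$ be the function of (F2) for the section $\{w:(w,y)\in B\}$. By \eqref{eq:bias},
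\begin{align*}
\P\bigl((W,Y)\in B\bigr)-\bigl(\Po(\mu)\otimes\Law(Y)\bigr)(B)
&=\E\bigl[\mu g(W+1,Y)-Wg(W,Y)\bigr]\\
&=\mu\Bigl(\E g(\bN_n+\mathbf e_H)-\E\bigl[g(\bN_{n-k}+\mathbf e_H)\mid E_H^n\bigr]\Bigr).
\end{align*}
By Lemma~\ref{lem:remove}(a) and $k$ applications of Lemma~\ref{lem:remove}(b), the laws $\Law(\bN_n)$ and $\Law(\bN_{n-k}\mid E^n_H)$ are within $C\sqrt{\lambda/n}$. So the right-hand side has modulus at most $C\sqrt\mu\sqrt{\lambda/n}\le C\lambda$.

\emph{Step 2: all coordinates.} Let $Q=\Law(\bN_n)$, and let $R_H$ be the Markov kernel that replaces the coordinate $H$ by an independent $\Po(\mu_H^h)$ variable. Then \eqref{eq:one} reads $\TV(QR_H,Q)\le C\lambda$. Kernels do not increase total variation, so $\TV(Q'R_H,Q)\le\TV(Q',Q)+C\lambda$ for every law $Q'$. Applying the kernels $R_H$, $H\in\cH$, one after another proves the lemma.
\end{proof}

Call a pair of vertices \emph{unstable} if it is an edge of exactly one of $G^0$ and $G^1$. Call a set of vertices \emph{bad} if it contains an unstable pair and induces a connected subgraph of $G^0\cup G^1$. Let $D_k$ be the number of bad sets of size $k$.

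\begin{lemma}[Coupling]\label{lem:coupling}
For $2\le k\le\kappa+1$,
\[
\P\bigl(\{1,\dots,k\}\text{ is bad}\mid X_1\bigr)\le Cpr^{m(k-1)},\qquad \E D_k\le Cnp\lambda^{k-1}.
\]
Moreover, $\P\bigl(\bN''(G^0)\ne\bN''(G^1)\bigr)\le Cnp\lambda^\kappa$.
\end{lemma}

\begin{proof}
A bad set has a spanning tree in $G^0\cup G^1$ that uses an unstable pair, and there are boundedly many choices of the tree and the pair. All edges of the tree have length less than $r$. The unstable pair either has a core endpoint or has length in $[rp_{00},\gamma)$. The former has probability at most $2p$, independently of the positions. The latter confines one endpoint to a shell around the other, of volume at most $Cpr^m$ by Lemma~\ref{lem:gamma}. Revealing the positions along the tree, starting from vertex $1$, gives the first bound, and the second follows.

Suppose that a component of $G^0\cup G^1$ with more than $\kappa$ vertices contains an unstable pair. This pair can be grown, one vertex at a time, into a bad set of size $\kappa+1$. So on the event $D_{\kappa+1}=0$, the graphs $G^0$ and $G^1$ agree on all such components, and therefore $\bN''(G^0)=\bN''(G^1)$.
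\end{proof}

\begin{lemma}[Means]\label{lem:means}
Let $H\in\cH$ have $k$ vertices, and put $\Delta(H)=\bar v^1(H)-\bar v^0(H)$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\mu_H^h=(1+o(1))\,n\lambda^{k-1}\bar v^h(H)/k!$.
\item $|\mu_H^1-\mu_H^0|\le Cnp\lambda^{k-1}$. If $k=2$, then even $|\mu_H^1-\mu_H^0|\le Cnp\lambda^2$.
\item If $k=3$, then $\mu_H^1-\mu_H^0=\frac16n\lambda^2\bigl(\Delta(H)+o(p)\bigr)$. Moreover, $\Delta(K_{1,2})+3\Delta(K_3)\ge cp$.
\end{enumerate}
\end{lemma}

Thus matching the densities cancels the leading signal in the components with two vertices, but not in those with three.

\begin{proof}
(a) This follows from \eqref{eq:local}. Indeed, given the positions and labels of $k$ vertices, they have no further neighbour with probability at least $1-kV_m\lambda$.

(b) Let $M_H$ be the number of $k$-sets that induce a copy of $H$. Then $M_H-N_H$ counts those that have a neighbour outside. Suppose that $S$ is counted by $M_H-N_H$ in one of $G^0,G^1$ but not in the other. Adding to $S$ an outside neighbour in the first graph produces a bad set. Hence the two values of $M_H-N_H$ differ by at most $(k+1)D_{k+1}$, and Lemma~\ref{lem:coupling} gives
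\begin{equation}\label{eq:MN}
\mu_H^1-\mu_H^0=\E\bigl[M_H(G^1)-M_H(G^0)\bigr]+O(np\lambda^k).
\end{equation}
The expectation on the right has modulus at most $\E D_k$. For $k=2$ it is zero, by \eqref{eq:match}.

(c) Condition on $X_1=x$, and consider the difference between the probabilities that $\{1,2,3\}$ induces $H$ in $G^1$ and in $G^0$. By \eqref{eq:local}, it equals $r^{2m}\Delta(H)$ outside a set of $x$ of volume $O(r)$. By Lemma~\ref{lem:coupling}, it is $O(pr^{2m})$ for all $x$. So $\Delta(H)=O(p)$, the average over $x$ is $r^{2m}(\Delta(H)+O(pr))$, and the first claim follows from \eqref{eq:MN}.

Among graphs on three vertices, the number of vertices adjacent to both others is $1$ for $K_{1,2}$, $3$ for $K_3$, and $0$ otherwise. Integrate this count over the positions, pinning the vertex in question at the origin. With $\bar\alpha(z)=p\alpha_{z1}+(1-p)\alpha_{z0}$, we obtain
\begin{align*}
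\bar v^1(K_{1,2})+3\bar v^1(K_3)&=3\E[\alpha_{Z_1Z_2}\alpha_{Z_1Z_3}]=3\E\bigl[\bar\alpha(Z_1)^2\bigr],\\
\bar v^0(K_{1,2})+3\bar v^0(K_3)&=3\alpha_{00}^2(1+\delta)^{2m}=3\bigl(\E\bar\alpha(Z_1)\bigr)^2+O(pr),
\end{align*}
where the last step uses Lemma~\ref{lem:gamma}. The difference is $3p(1-p)(\bar\alpha(1)-\bar\alpha(0))^2+O(pr)$, and $\bar\alpha(1)-\bar\alpha(0)\ge\frac12(\alpha_{10}-\alpha_{00})>0$.
\end{proof}

\begin{lemma}[Truncated balls]\label{lem:balls}
Assume \eqref{eq:A}, and let $m\ge2$ or $p_{10}>2p_{00}$. There is a constant $c_0>0$ such that, for all $x,y\in[0,1]^m$,
\[
\vol\Bigl([0,1]^m\cap\bigl(B(x,rp_{10})\,\triangle\,B(y,rp_{00})\bigr)\Bigr)\ge c_0r^m .
\]
\end{lemma}

\begin{proof}
By symmetry, let $x\in[0,\frac12]^m$. The cube then contains $x+rO$, where $O=(0,2p_{10})^m$. It suffices to bound
\[
\psi(u)=\vol\bigl(O\cap(B(0,p_{10})\,\triangle\,B(u,p_{00}))\bigr)
\]
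away from zero on $\R^m$. This function is continuous and equals a positive constant for large $\|u\|$, so we only need to show that it has no zero.

If $m=1$, then $\psi\ge p_{10}-2p_{00}>0$. If $m\ge2$ and $\psi(u)=0$, the two balls agree almost everywhere in $O$, so their bounding spheres agree in $O$. The intersection of two different spheres lies in a hyperplane. The set $O\cap\partial B(0,p_{10})$ does not, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Passing to subsequences, we may assume that $\lambda$ and $\Psi_n$ converge in $[0,\infty]$. It is enough to show that $\TV(H_0,H_1)$ tends to $0$ if $\Psi_n\to0$, tends to $1$ if $\Psi_n\to\infty$, and stays away from both if $\Psi_n\asymp1$.

If $\lim\lambda>0$, then $\Psi_n\asymp np$. The upper bounds follow from Lemma~\ref{lem:gamma}, and the lower bounds from Lemma~\ref{lem:star}(a), (c) and (d). From now on let $\lambda\to0$.

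\emph{Step 1: reduction to Poisson vectors.} Under either hypothesis the graph is uniformly distributed given its isomorphism class, and the census determines this class. Hence $\TV(H_0,H_1)$ is the distance between the two laws of $\bN$. Projecting onto $\bN'$ and using Lemma~\ref{lem:poisson} gives a lower bound, and Lemmas~\ref{lem:poisson} and~\ref{lem:coupling} together give an upper bound:
\begin{equation}\label{eq:reduce}
\TV(\Pi_0,\Pi_1)-C\lambda\le\TV(H_0,H_1)\le\TV(\Pi_0,\Pi_1)+C\lambda(1+\Psi_n).
\end{equation}
Here we used $np\lambda^\kappa\le\lambda\Psi_n$.

\emph{Step 2: the Hellinger sum.} Put $d_H^2=\bigl((\mu_H^1)^{1/2}-(\mu_H^0)^{1/2}\bigr)^2$. If $H\in\cH$ is a unit ball graph with $k$ vertices, both means are of order $n\lambda^{k-1}$, so
\[
d_H^2\asymp\frac{(\mu_H^1-\mu_H^0)^2}{n\lambda^{k-1}} .
\]
Otherwise $\mu_H^0=0$ and $d_H^2=\mu_H^1$, and $k\ge4$ by Proposition~\ref{prop:kappa}. Lemma~\ref{lem:means} now gives the following contributions to $\sum_Hd_H^2$.
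\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item The two graphs with three vertices together contribute an amount of order $np^2\lambda^2$, by parts (b) and (c).
\item The single edge and the unit ball graphs with $k\ge4$ contribute $O(np^2\lambda^3)$, by part (b).
\item The witnesses in $\cH$ have $k=\kappa$ and $\bar v^1(H)\asymp p$. There is at least one, so they contribute an amount of order $np\lambda^{\kappa-1}$.
\item The remaining graphs have $v_0(H)=v_1(H)=0$ and $k\ge4$. Thus $\bar v^1(H)=O(p^2)$, and they contribute $O(np^2\lambda^3)$.
\end{enumerate}
Therefore $\sum_Hd_H^2\asymp\Psi_n$. All three cases follow from (F3) and \eqref{eq:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

\paragraph{Part (i).}
The function $T$ is continuous, and $\min\{1,x\}\le\sqrt x$ gives $1-T(a,b)\le e^{-a^2/8-b/2}$. So both sides tend to $1$ if $\Psi_n\to\infty$. Passing to subsequences, we may assume that $a_n\to a<\infty$ and $b_n\to b<\infty$. By \eqref{eq:reduce}, it suffices to prove $\TV(\Pi_0,\Pi_1)\to T(a,b)$.

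Consider the four classes in Step~2 above. By (F3), replacing $\mu_H^1$ by $\mu_H^0$ in class (2) changes $\Pi_1$ by $o(1)$ in total variation. The coordinates of classes (3) and (4) vanish under $\Pi_0$. Under $\Pi_1$ their total mean $b_n'$ tends to $b$, by Lemma~\ref{lem:means}(a) and because $\bar v^1(H)=\kappa pv_1(H)+O(p^2)$ in class (3). Hence
\begin{equation}\label{eq:overlap}
1-\TV(\Pi_0,\Pi_1)=\E_{\Pi_0}\min\{1,e^{-b_n'}\Lambda_n\}+o(1),
\end{equation}
where $\Lambda_n$ is the likelihood ratio of the two coordinates of class (1).

For these two coordinates put $\varepsilon_H=\mu_H^1/\mu_H^0-1=O(p)$. Since $p\to0$, Lemma~\ref{lem:gamma} gives $(1+\delta)^{2m}=1+4p((p_{10}/p_{00})^m-1)+o(p)$, and so
\[
\Delta(H)=p\bigl[3v_1(H)-\bigl(4(p_{10}/p_{00})^m-1\bigr)v_0(H)\bigr]+o(p).
\]
By Lemma~\ref{lem:means}(a) and (c), $\sum_H\mu_H^0\varepsilon_H^2\to a^2$. Therefore
\[
\log\Lambda_n=\sum_H\bigl(N_H\log(1+\varepsilon_H)-\mu_H^0\varepsilon_H\bigr)
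=\sum_H(N_H-\mu_H^0)\log(1+\varepsilon_H)-\frac{a^2}2+o(1).
\]
Under $\Pi_0$ the last sum is centred, and its variance tends to $a^2$. If $a>0$, then $\mu_H^0\asymp n\lambda^2\to\infty$ because $p\to0$, and the central limit theorem for Poisson variables applies. Whether or not $a>0$, we conclude that $\log\Lambda_n$ converges in law to $a\xi-a^2/2$. Comparing \eqref{eq:overlap} with \eqref{eq:T} finishes the proof.

\paragraph{Part (ii).}
If $np\to\infty$, the upper bound is trivial and the equality follows from Theorem~\ref{thm:main}. So we may assume that $np$ is bounded. Then $n\delta$ is bounded and $\P(\cC\ne\emptyset)=1-e^{-np}+o(1)$. On the event $\cC=\emptyset$, the graph $G^1$ equals $\mathcal G(rp_{00})$. The upper bound thus follows from Lemma~\ref{lem:radius}. If $\lambda\to\infty$, then Lemma~\ref{lem:star}(a) and (b) give
\[
\TV(H_0,H_1)\ge\P\bigl(\Cs(G^1)\ne\emptyset\bigr)\ge\P(\cC\ne\emptyset)-o(1),
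\]
which is the matching lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:recovery}}

Steps 1--3 treat the case $\lambda\ge L_0\log n$ and determine $L_0$. Step~4 treats the other case and determines $L$.

\emph{Step 1: edges of the twin graph.} Given the positions and labels of $i$ and $j$, the number of other vertices adjacent to exactly one of them is Binomial$(n-2,q)$ for some $q$. If $Z_i\ne Z_j$, counting only peripheral vertices gives $q\ge c_0r^m/2$ by Lemma~\ref{lem:balls}, so the mean is at least $c_0\lambda/4$. If $Z_i=Z_j$ and $\|X_i-X_j\|\le\eta r$, then $q\le C\eta r^m$. Fix $\eta\in(0,1)$ so that in this case the mean is at most $c_0\lambda/16$. By Chernoff's bounds, with probability at least $1-n^2e^{-c\lambda}$ the twin graph joins no two vertices with different labels, and joins all vertices with equal labels at distance at most $\eta r$.

\emph{Step 2: its components.} Divide the cube into congruent cells of side $1/\lceil2\sqrt m/(\eta r)\rceil$. There are at most $Cn$ cells, each of volume at least $cr^m$. Two points in the same cell, or in cells sharing a face, are within $\eta r$. With probability at least $1-Cne^{-c\lambda}$, each label whose probability is at least $\frac13$ occurs in every cell. Choose $L_0$ so that the failure probabilities of Steps 1 and 2 tend to zero. Then, with high probability, the periphery is exactly one component of the twin graph, and so is the core if $p\ge\frac13$.

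\emph{Step 3: choosing the component.} By Lemma~\ref{lem:star}(a), the periphery is disjoint from $\Cs$. If $p<\frac13$, it has more than $n/2$ vertices with high probability. If $p\ge\frac13$, the only other component is the core, which meets $\Cs$ with high probability by Lemma~\ref{lem:star}(c). In both cases $\P(\Ct=\cC)\to1$.

\emph{Step 4: smaller degrees.} Let $c$ be the constant of Lemma~\ref{lem:star}(b), and take $L=\max\{2/c,\,2mL_0\}$. If $L\log(np)\le\lambda<L_0\log n$, then $np\le n^{1/(2m)}$ and $r\le(L_0n^{-1}\log n)^{1/m}$, so $npr\to0$. Also $npe^{-c\lambda}\le1/(np)\to0$. By Lemma~\ref{lem:star}(b), $\P(\Cs=\cC)\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

\paragraph{Part (i).}
We refine the empty-annulus argument of \cite{Yuan} by changing one label at a time, as is usual for block models \cite{ABH16}. Let $S$ count the core vertices in $J$ that can be made peripheral without changing the graph. Another vertex prevents this change if it is peripheral and at distance in $[rp_{00},rp_{10})$, or in the core and at distance in $[rp_{10},rp_{11})$. This has probability $q=\zeta_nr^m$. The hypothesis gives $\lambda=O(\log(np))$ and $q\to0$, so for large $n$
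\[
\E S=2^{-m}np(1-q)^{n-1}\ge2^{-m}(np)^{\varepsilon/2}.
\]
Two vertices at distance at least $2r$ have disjoint preventing regions. Such pairs contribute at most $(2^{-m}np)^2(1-2q)^{n-2}\le(1-q)^{-2}(\E S)^2$ to $\E[S(S-1)]$. The closer pairs contribute at most $n^22^{-m}pV_m(2r)^m(1-q)^{n-2}\le C\lambda\E S$. Hence $\Var S=o((\E S)^2)$ and $\P(S\ge1)\to1$.

Now reveal the positions as well as the graph. Since $p\le\frac12$, the posterior probability is maximised by any labelling that is consistent with the data and has the fewest core vertices. An estimator that returns such a labelling is therefore optimal, and it is wrong whenever $S\ge1$.

\paragraph{Part (ii).}
Put $\ell=r(2p_{00}-p_{10})$ and $u=r(p_{10}-p_{00})$, so that $\ell+u=rp_{00}$. Let $x\in[0,\ell)$ and $z\in\{0,1\}$. A core vertex at $x$ is adjacent to the vertices with label $z$ in $[0,x+rp_{1z})$. A peripheral vertex at $x+u$ is adjacent to those in $[0,x+u+rp_{0z})$. These intervals coincide for both values of $z$, because $p_{11}-p_{10}=p_{10}-p_{00}$.

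So we may replace, one at a time, every pair $(X_i,Z_i)=(x,1)$ with $x<\ell$ by $(x+u,0)$ without changing the graph. The number $S$ of modified data points in $[u,u+\ell)\times\{0\}$, whether replaced or originally there, is Binomial$(n,\ell)$. Given all the modified data, the graph is determined, while the original labels of these $S$ vertices are independent Bernoulli$(p)$. As $p\le\frac12$,
\[
\P(\widehat\cC=\cC)\le\E(1-p)^S=(1-p\ell)^n\le e^{-np\ell},
\]
which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:kappa}}

Steps 1 and 3 are known facts about the sphericity of graphs \cite{Mae84,Mae91}, which we prove for completeness. We rescale so that $p_{00}=1$, and write $\nu>1$ for the core--periphery radius.

\emph{Step 1: small graphs.} Let $A$ be the adjacency matrix of a connected graph with $k\ge2$ vertices, and let $P$ be the orthogonal projection of $\R^k$ onto the vectors with zero sum. Let $-\tau$ be the minimum of $y^{\mathsf T}Ay$ over unit vectors with zero sum. Testing on the two endpoints of an edge shows that $\tau\ge1$. The matrix $P(\tau I+A)P$ is positive semidefinite of rank at most $k-2$, so it is the Gram matrix of points $x_i\in\R^{k-2}$. They satisfy $\|x_i-x_j\|^2=2\tau-2A_{ij}$ for $i\ne j$. If $k\le m+2$, dividing by $\sqrt{2\tau}$ gives a drawing in $\R^m$ with no core vertex. Hence $\kappa\ge m+3$.

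\emph{Step 2: the star.} By the proof of Lemma~\ref{lem:star}(a), $K_{1,s+1}$ is not a unit ball graph. It is drawn by a core vertex at $0$ together with peripheral vertices at $0,e_1,\dots,e_s$. Hence $\kappa\le s+2$. This settles $m=1$, and we assume $m\in\{2,3\}$ from now on.

\emph{Step 3: $K_{m,3}$ is not a unit ball graph.} Suppose that it has a drawing with no core vertex, with sides $\mathcal A$ and $\mathcal B$ of sizes $m$ and $3$. Three points of one side are not collinear, since two of them would then be at distance at least $2$ and have a common neighbour. So the affine hulls of $\mathcal A$ and $\mathcal B$ have dimensions $m-1$ and $2$, and both are parallel to some unit vector $e$.

Write $e$ as a linear combination of the points of $\mathcal A$ whose coefficients sum to zero. There are at most three coefficients, so one of the two signs occurs exactly once. Hence there are $a\in\mathcal A$ and a random point $A'$ of $\mathcal A\setminus\{a\}$, with mean $a'$, such that $a-a'$ is a non-zero multiple of $e$. Choose $b$, $B'$ and $b'$ in the same way for $\mathcal B$, with $B'$ independent of $A'$. Put $u=\E\|A'-a'\|^2$ and $w=\E\|B'-b'\|^2$. Averaging the squared distance constraints gives
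\[
\|a-a'\|^2\ge1-u>\|b-a'\|^2,\qquad\|b-b'\|^2\ge1-w>\|a-b'\|^2,\qquad\|a'-b'\|^2<1-u-w,
\]
and we also have $\|a-b\|<1$. All of these survive orthogonal projection onto $\R e$, so we may regard $a,a',b,b'$ as real numbers with $a>a'$. The first chain gives $b<a$. If $b>b'$, the second gives $a<b$, which is absurd. If $b<b'$, then
\[
1>a-b=(a-a')+(b'-b)-(b'-a')>\sqrt{1-u}+\sqrt{1-w}-\sqrt{1-u-w}\ge1,
\]
where the last inequality holds by concavity of the square root. This is again absurd.

\emph{Step 4: a drawing with one core vertex.} Write $\R^m=\R^2\times\R^{m-2}$. Let $\mathcal A_0=\{0\}$ if $m=2$, and $\mathcal A_0=\{(0,0,\frac12),(0,0,-\frac12)\}$ if $m=3$. Let $R\in\{0,\frac12\}$ be the norm of these points, and put $\rho_0=\sqrt{1-R^2}$ and $t=\sqrt{\nu^2-R^2}>\rho_0$. Place peripheral vertices on $\mathcal A_0$ and the core vertex at the point $(t,0)$ of the plane $\R^2\times\{0\}$. The core vertex is at distance exactly $\nu$ from each point of $\mathcal A_0$, so these $m$ vertices are pairwise non-adjacent.

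For $\rho$ slightly below $\rho_0$, place three more peripheral vertices in that plane, with polar radius $\rho$ and angles $0,\pm\theta$, where $2\rho^2(1-\cos\theta)=1$. Consecutive ones are at distance $1$, and all three are at distance $\sqrt{\rho^2+R^2}<1$ from the points of $\mathcal A_0$. The remaining constraints are strict at $\rho=\rho_0$, so it is enough to check them there. The distance between the two outer vertices is $\sqrt3$ for $m=2$ and $\sqrt{8/3}$ for $m=3$, which exceeds $1$. The squared distance from the core vertex to either of them is
\[
t^2+\rho_0^2-2t\rho_0\cos\theta=\nu^2-(2\rho_0^2-1)\Bigl(\frac t{\rho_0}-1\Bigr)<\nu^2,
\]
and the middle vertex is closer still. The graph drawn is therefore $K_{m,3}$. With Steps 1 and 3, this gives $\kappa=m+3$. \qed

\end{document}
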